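# Complete Linear Descriptions for All Series-Parallel Instances of the Single Source Fixed Charge Network Flow Design Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Schaffers proved that the multicommodity relaxation of the uncapacitated single source fixed charge network flow problem is tight on one family of series-parallel graphs, and left the general series-parallel case open. We prove tightness, for all non-negative fixed and variable costs, on every directed graph whose underlying graph has no $K_4$ minor. Conversely, every connected graph with a $K_4$ minor has an orientation on which tightness fails. For series-parallel instances we deduce a complete linear description in the natural variables, and we show that its facets can require exponentially large coefficients.

## 1 Introduction

### 1.1 The Network Flow Design problem

An instance $G=(V,A,r,M)$ of the single source fixed charge network flow design (SSNFD) problem consists of a loopless directed graph $(V,A)$, a root $r$ and a finite set $M$ of commodities. Parallel and opposite arcs are allowed. Commodity $m$ has a volume $d^m\ge0$ and a destination $s^m\ne r$, which we assume reachable from $r$. Arc $a$ has a variable cost $c_a\ge0$ and a fixed charge $f_a\ge0$.

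All paths in this paper are directed and simple, and a path may have no arcs. A *solution* is a set $Y\subseteq A$ together with an $r$–$s^m$ path $Z^m\subseteq Y$ for each $m$. Its characteristic vector is $(x,y)$, where $y$ is the incidence vector of $Y$ and
$$x_a=\sum_{m:\,a\in Z^m}d^m .$$
Its cost is $cx+fy$. We write $W_G$ for the least cost of a solution. We write $P^I$ for the dominant of the characteristic vectors, that is, their convex hull plus the non-negative orthant.

### 1.2 The multicommodity linear formulation

For $y\in\mathbb R_+^A$, let $Q^m(y)$ be the set of flows $z$ of value one from $r$ to $s^m$ with $0\le z\le y$. The multicommodity relaxation has non-negative variables $x,y,z^m$ and the constraints
$$z^m\in Q^m(y)\quad(m\in M),\qquad x\ge\sum_{m\in M}d^mz^m. \tag{1}$$
Let $P_{xy}$ be its projection on $(x,y)$, and let $Z_G$ be the minimum of $cx+fy$ over $P_{xy}$. Then $P^I\subseteq P_{xy}$ and $Z_G\le W_G$. Every inequality $cx+fy\ge K$ valid for $P^I$ has $c,f\ge0$. Hence $P_{xy}=P^I$ exactly when $Z_G=W_G$ for all non-negative costs.

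In [Sch94a], the variables $x_a$ and $y_a$ exist only on prescribed arc sets $C$ and $F$. Both polyhedra of that model are coordinate projections of ours, so the equality $P_{xy}=P^I$ carries over to it.

We call an instance *series-parallel* if its underlying undirected graph has no $K_4$ minor. The arc directions and the positions of the root and destinations are arbitrary.

Without variable costs the problem is the directed Steiner tree problem. There, tightness on series-parallel graphs is known from Prodon, Liebling and Gröflin [PLG85] and Goemans [Goe94]. With both kinds of cost, there are classical tight formulations for lot-sizing and for location on trees [KB77, Kol83, BEW86]. In these cases, deleting the root leaves a forest.

Schaffers gave a polynomial algorithm for series-parallel instances [Sch90]. As reported in [Sch94a], his thesis [Sch94b] reduces tightness on all such instances to tightness on a class of elementary ones. The main theorem of [Sch94a] settles part of that class. Its instances have a root and two nodes $u,v$, and every other node is a sink adjacent only to $u$ and $v$. The full series-parallel case is the stated goal of that paper, which also asks for the inequalities describing $P^I$ in that case. We know of no later solution to either problem.

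### 1.3 The class of instances

Our main result covers the whole class.

**Theorem 1 (Polyhedral Characterization)** *Every series-parallel instance satisfies*
$$P_{xy}=P^I .$$
*Equivalently, $Z_G=W_G$ for all $c,f\in\mathbb R_+^A$.*

No larger class of connected underlying graphs has this property.

**Theorem 2 (Converse)** *Let $H$ be a connected undirected graph with a $K_4$ minor, and let $r$ be any node of $H$. There are an orientation of $H$, three commodities of volume one, and non-negative costs such that the instance with root $r$ has $Z_G<W_G$.*

Section 2 derives from theorem 1 a description of $P^I$ in the variables $x,y$. Section 3 proves theorems 1 and 2. It uses neither section 2 nor the reduction of [Sch94b].

### 1.4 The combinatorial solutions

The solutions we construct are arborescences directed away from $r$. Theorem 1 will follow from a packing theorem in which $c$ plays the role of a length.

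**Theorem 3 (Simultaneously Shortest Arborescences)** *Let $(V,A)$ be a directed graph whose underlying graph has no $K_4$ minor. Let $r\in V$, $c\in\mathbb R_+^A$, and let $k$ be a positive integer. Let $S$ be the set of nodes that can be reached from $r$ by $k$ arc-disjoint paths.*

*There are $k$ arc-disjoint arborescences rooted at $r$, each containing $S$, with the following property. For every $t\in S$, their $k$ paths from $r$ to $t$ have minimum total length among all families of $k$ arc-disjoint $r$–$t$ paths.*

Two results on general directed graphs are close to this one. Edmonds [Edm73] gives $k$ disjoint arborescences when $S=V$, with no condition on lengths. Bilò et al. [BDG+21], extending Suurballe and Tarjan [ST84], give a subgraph of in-degree at most $k$ that contains an optimal family of paths for every node. Theorem 3 says that in the series-parallel case one packing of arborescences supplies all these families.

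## 2 The set of constraints

Rardin and Wolsey [RW93] showed that the projection of the multicommodity formulation is described by dicut collection inequalities. We rederive their projection in terms of node potentials, with explicit bounds that make the system finite. Theorem 1 turns it into a description of $P^I$.

### 2.1 Characterization of the valid constraints

Write $\alpha^+=\max\{\alpha,0\}$ and $c(A)=\sum_{a\in A}c_a$.

**Lemma 1** *Let $c,y\in\mathbb R_+^A$ and $z\in Q^m(y)$. Every $\pi\in\mathbb R^V$ satisfies*
$$cz+\sum_{a=(u,v)\in A}(\pi_v-\pi_u-c_a)^+\,y_a\ \ge\ \pi_{s^m}-\pi_r. \tag{2}$$
*If $c$ is integral and $z$ minimizes $cz$ over $Q^m(y)$, then equality holds for some $\pi\in\{0,\dots,c(A)\}^V$.*

*Proof of lemma 1.* Since $0\le z_a\le y_a$, each arc $a=(u,v)$ satisfies
$$c_az_a+(\pi_v-\pi_u-c_a)^+y_a\ge(\pi_v-\pi_u)z_a. \tag{3}$$
Summing over the arcs gives (2).

If $z$ is optimal, its residual graph has no negative cycle. Let $\pi_v$ be $c(A)$ plus the least length of a residual path ending at $v$. These numbers are integers between $0$ and $c(A)$. They satisfy $\pi_v-\pi_u\le c_a$ when $z_a<y_a$, and $\pi_v-\pi_u\ge c_a$ when $z_a>0$. Thus (3) is an equality for every arc. □

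Fix $y\ge0$ such that every $Q^m(y)$ is non-empty. The slice of $P_{xy}$ at $y$ is the full-dimensional polyhedron
$$P(y)=\{x:(x,y)\in P_{xy}\}=\sum_{m\in M}d^mQ^m(y)+\mathbb R_+^A .$$
For $c\ge0$, let $Q^m_c(y)$ be the set of flows in $Q^m(y)$ that minimize $cz$. The face of $P(y)$ that minimizes $cx$ is
$$\sum_{m\in M}d^mQ^m_c(y)+\{x\in\mathbb R_+^A:\ x_a=0\text{ whenever }c_a>0\}. \tag{4}$$

### 2.2 The complete description

Let $\delta^-(U)$ denote the set of arcs entering $U$. Let $P'$ be the set of non-negative vectors $(x,y)$ satisfying two families of constraints. The first is
$$\sum_{a\in\delta^-(U)}y_a\ge1 \tag{5}$$
for each $U\subseteq V\setminus\{r\}$ that contains a destination. The second is
$$cx+\sum_{a=(u,v)\in A}\ \sum_{m\in M}d^m(\pi^m_v-\pi^m_u-c_a)^+\,y_a\ \ge\ \sum_{m\in M}d^m(\pi^m_{s^m}-\pi^m_r) \tag{6}$$
for each $c\in\{0,\dots,|A|!\}^A$ and each choice of vectors $\pi^m\in\{0,\dots,c(A)\}^V$.

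**Theorem 4 (Complete Description)** *Every instance satisfies $P_{xy}=P'$. Consequently every series-parallel instance satisfies $P^I=P'$.*

*Proof of theorem 4.* Constraints (5) hold on $P_{xy}$ because each $z^m$ is a unit flow bounded by $y$. To obtain (6), multiply (2) by $d^m$, sum over $m$ and use (1).

Now let $(x,y)\in P'$. By (5) and the max-flow min-cut theorem, every $Q^m(y)$ is non-empty. Suppose that $x\notin P(y)$. Then $x$ violates a facet inequality of $P(y)$. Its normal $c$ is non-negative, and
$$cx<\sum_{m\in M}d^m\min\{cz:z\in Q^m(y)\}. \tag{7}$$

By (4), the hyperplane $c^\perp$ is spanned by unit vectors and by differences $z-z'$ with $z,z'\in Q^m_c(y)$. Such a difference is a circulation. Write it as $\sum_j\lambda_j\chi_j$, where $\lambda_j>0$ and the $\chi_j$ are signed incidence vectors of cycles that agree in sign with $z-z'$. Each $z'+\lambda_j\chi_j$ lies in $Q^m(y)$, so $c\chi_j\ge0$. As $cz=cz'$, all $c\chi_j$ vanish.

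Thus $c^\perp$ is spanned by vectors with entries $0,\pm1$. By Cramer's rule, we can scale $c$ to an integral vector with entries at most $|A|!$. Choose each $\pi^m$ by the equality case of lemma 1. Then (7) says that $(x,y)$ violates (6), a contradiction.

The second assertion follows from theorem 1. □

### 2.3 Comments on the coefficients

The description in [Sch94a] uses only simple dicut inequalities, whose coefficients on $x$ are $0$ or $1$. Larger integer coefficients appear in the description of lot-sizing with backlogging by Küçükyavuz and Pochet [KP09]. On series-parallel graphs, exponential growth cannot be avoided.

**Theorem 5 (Large Coefficients)** *For every $n\ge1$ there is an acyclic series-parallel instance with $20n+5$ arcs and unit volumes such that some facet inequality of $P^I$ has two positive $x$-coefficients whose ratio is at least $2^n$.*

*Proof of theorem 5.* Put $u_0=v_0=r$. For $i=1,\dots,4n+1$, stage $i$ adds nodes $u_i,v_i,t_i$, a unit commodity with destination $t_i$, and four arcs with $c_a=0$:
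$$(u_{i-1},u_i),\quad(v_{i-1},v_i),\quad(u_i,t_i),\quad(v_i,t_i).$$
It also adds an arc $a_i$ of cost $\gamma_i>0$, parallel either to $(u_{i-1},u_i)$ ("side $u$") or to $(v_{i-1},v_i)$ ("side $v$"). Apart from parallel edges, the underlying graph is a subdivision of an outerplanar graph, so it has no $K_4$ minor.

Let $y$ equal $\theta_i\in\{0,1/3\}$ on the zero-cost arc parallel to $a_i$, and $1$ on all other arcs. If commodity $i$ sends $\xi\in[0,1]$ along side $u$ and $1-\xi$ along side $v$, its least cost is
$$\kappa_i(\xi)=\sum_{j\le i,\ \text{side }u}\gamma_j(\xi-\theta_j)^+\ +\sum_{j\le i,\ \text{side }v}\gamma_j(1-\xi-\theta_j)^+ .$$
This function is convex and is linear on each third of $[0,1]$. We record its three slopes.

Stage 1 has side $u$, $\theta_1=1/3$ and $\gamma_1=1$. It gives the slopes $(0,1,1)$. From slopes $(0,p,q)$ with $0<p\le q$, the next four stages are as follows.

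| side | $\theta_i$ | $\gamma_i$ | change of slopes | new slopes |
|---|---|---|---|---|
| $v$ | $1/3$ | $p$ | $-p\,(1,1,0)$ | $(-p,\ 0,\ q)$ |
| $v$ | $0$ | $q$ | $-q\,(1,1,1)$ | $(-p-q,\ -q,\ 0)$ |
| $u$ | $1/3$ | $q$ | $q\,(0,1,1)$ | $(-p-q,\ 0,\ q)$ |
| $u$ | $0$ | $p+q$ | $(p+q)(1,1,1)$ | $(0,\ p+q,\ p+2q)$ |

We perform this round $n$ times. Each round at least doubles $p$, so $\gamma_{4n+1}\ge2^n$.

In every row, one new slope is zero, and the change in that position is non-zero. So for $i\ge2$, the function $\kappa_i$ is minimized on an interval over which the flow on $a_i$ varies. Commodity $i$ therefore has two optimal flows whose difference is non-zero on $a_i$ and zero on every $a_j$ with $j>i$.

These $4n$ differences, together with the unit vectors of the zero-cost arcs, are $|A|-1$ linearly independent vectors. By (4), $c$ is the normal of a facet of $P(y)$.

By theorem 1, substituting $y$ into the facet inequalities of the full-dimensional polyhedron $P^I$ gives a description of $P(y)$. One of them must therefore have a positive multiple of $c$ as its vector of $x$-coefficients. Its coefficients on $a_{4n+1}$ and $a_1$ have ratio at least $2^n$. □

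## 3 Proof of Polyhedral Characterization

### 3.1 Methodology

We prove theorem 3 by deleting one node at a time. For the induction to work, we require optimality also for families of paths that may end at either of two adjacent nodes.

A *2-tree* is a graph built from a single edge by repeatedly adding a node adjacent to both ends of an existing edge. We use two standard facts (see [WC83]).

- Every simple graph with at least two nodes and no $K_4$ minor is a spanning subgraph of a 2-tree.
- A 2-tree with at least three nodes has at least two nodes of degree two. The neighbours of such a node are adjacent, and deleting it leaves a 2-tree.

Fix $k\ge1$ and write $[j]=\{1,\dots,j\}$. Let $H$ be a 2-tree containing $r$. A directed graph $D$ on the nodes of $H$, with lengths $c\ge0$, is *full on $H$* if all its arcs join adjacent nodes of $H$ and each edge of $H$ carries at least $k$ arcs in each direction.

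Let $uv$ be an edge of $H$ and $0\le j\le k$. A *$(u,v;j)$-routing* is a family $R$ of $k$ arc-disjoint paths starting at $r$, of which $j$ end at $u$ and $k-j$ end at $v$. Its total length is denoted by $c(R)$.

A *packing* is a list of pairwise disjoint arc sets $T_1,\dots,T_k$, in each of which every node is reachable from $r$. Let $p_i(t)$ be the distance from $r$ to $t$ in $T_i$. For $I\subseteq[k]$ put
$$p(u,v;I)=\sum_{i\in I}p_i(u)+\sum_{i\notin I}p_i(v).$$
The packing is *exact on $uv$* if, for every $j$ and every $(u,v;j)$-routing $R$, some set $I$ with $|I|=j$ satisfies
$$p(u,v;I)\le c(R).$$
This condition is symmetric in $u$ and $v$. The packing is *exact* if it is exact on every edge of $H$. Exactness is preserved by renumbering, and by any change of the packing that increases no distance $p_i(t)$.

**Lemma 2 (Exact Packing)** *Every directed graph that is full on a 2-tree has an exact packing.*

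### 3.2 Scheme of the proof

Let $D$ be full on a 2-tree $H$ with at least three nodes. Choose a node $w\ne r$ of degree two in $H$, with neighbours $u$ and $v$. One of $u,v$ may be the root.

For each ordered pair $st\in\{uw,wv,vw,wu\}$, let $e^{st}_1,\dots,e^{st}_k$ be $k$ shortest arcs from $s$ to $t$, with lengths $c^{st}_1\le\dots\le c^{st}_k$. Form $D'$ from $D-w$ by adding $2k$ *shortcuts*. For $i\in[k]$, these are an arc $e_i^+$ from $u$ to $v$ and an arc $e_i^-$ from $v$ to $u$, of lengths
$$\ell^+_i=c^{uw}_i+c^{wv}_i,\qquad \ell^-_i=c^{vw}_i+c^{wu}_i .$$
Both sequences are non-decreasing, and $D'$ is full on $H-w$.

Pairing arcs by rank is the usual series reduction for minimum cost flows (see [BBT85]). What remains is to undo the reduction in a way that is optimal for all destinations at once. We assume that $D'$ has an exact packing and proceed in three steps.

#### 3.2.1 Step 1

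We first number the members of the packing suitably. Write $\Delta_i=p_i(u)-p_i(v)$.

**Lemma 3** *There are an exact packing $T_1,\dots,T_k$ of $D'$ by spanning arborescences and integers $0\le g\le h\le k$ such that:*

1. *for $i\le g$, the only shortcut in $T_i$ is $e^+_i$, and $\Delta_i=-\ell_i^+$;*
2. *for $g<i\le h$, the set $T_i$ contains no shortcut, and $\Delta_{g+1}\le\dots\le\Delta_h$;*
3. *for $i>h$, the only shortcut in $T_i$ is $e^-_{k+1-i}$, and $\Delta_i=\ell^-_{k+1-i}$.*

We fix this packing for steps 2 and 3.

#### 3.2.2 Step 2

Exactness provides some set $I$ for each routing. For routings without shortcuts, we show that an initial segment always serves.

**Lemma 4** *Every $(u,v;j)$-routing $R$ in $D-w$ satisfies $p(u,v;[j])\le c(R)$.*

#### 3.2.3 Step 3

We now restore $w$. The arcs in the direction $u\to w\to v$ are handed out in increasing order of rank. Those in the opposite direction are handed out in decreasing order. Precisely, let $\hat T_i$ be obtained from $T_i$ by removing its shortcut, if any, and adding
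$$e^{uw}_i,\qquad e^{wv}_i,\qquad e^{vw}_{k+1-i},\qquad e^{wu}_{k+1-i}. \tag{8}$$

**Lemma 5** *The sets $\hat T_1,\dots,\hat T_k$ form an exact packing of $D$.*

### 3.3 Proof of step 1

*Proof of lemma 3.* Take an exact packing of $D'$, and replace each member by a shortest path arborescence contained in it. An arborescence has at most one arc between $u$ and $v$, so it has at most one shortcut.

Suppose some member uses $e^+_j$ while $e^+_i$ is unused, with $i<j$. Substitute $e^+_i$ for $e^+_j$. No distance increases. Repeat this as long as possible, and do the same for the arcs $e^-_i$. The shortcuts in use are then $e^+_1,\dots,e^+_g$ and $e^-_1,\dots,e^-_{k-h}$, for some $g\le h$.

Give the number $i$ to the member containing $e^+_i$, and the number $k+1-i$ to the member containing $e^-_i$. Number the others from $g+1$ to $h$ in non-decreasing order of $\Delta$. The stated values of $\Delta_i$ hold because, along an arc of an arborescence, the distance from the root grows by the length of that arc. □

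### 3.4 Proof of step 2

*Proof of lemma 4.* We have
$$p(u,v;I)=\sum_{i=1}^kp_i(v)+\sum_{i\in I}\Delta_i. \tag{9}$$
Call $I$ *light* if it minimizes $\sum_{i\in I}\Delta_i$ among the subsets of $[k]$ of its size. By (9) and exactness, a light set $I$ satisfies
$$p(u,v;I)\le c(R')\quad\text{for every }(u,v;|I|)\text{-routing }R'\text{ in }D'. \tag{10}$$

We claim that, for some integer $q\ge0$, one of the following holds:

- (a) $q\le\min\{j,g\}$, and $I=[j]\setminus[q]$ is light;
- (b) $q\le k-\max\{j,h\}$, and $I=[j]\cup\{k-q+1,\dots,k\}$ is light.

If $j\le g$, then (a) holds with $q=j$ and $I=\emptyset$. If $j\ge h$, then (b) holds with $q=k-j$ and $I=[k]$. So let $g<j<h$. Lemma 3 gives
$$0\ge\Delta_1\ge\dots\ge\Delta_g,\qquad \Delta_{g+1}\le\dots\le\Delta_h,\qquad \Delta_{h+1}\ge\dots\ge\Delta_k\ge0 .$$

If $\Delta_j\le0$, let $q$ be the number of indices $i\le g$ with $\Delta_i>\Delta_j$. These are the first $q$ indices. Take $I$ as in (a).

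If $\Delta_j>0$, let $q$ be the number of indices $i>h$ with $\Delta_i<\Delta_j$. These are the last $q$ indices. Take $I$ as in (b).

In both cases $\Delta_i\le\Delta_j$ for $i\in I$, and $\Delta_i\ge\Delta_j$ for $i\notin I$. Hence $I$ is light, and the claim is proved.

*Case (a).* Choose $q$ paths of $R$ that end at $u$. Extend them to $v$ by the arcs $e^+_1,\dots,e^+_q$, which $R$ does not use, and remove any cycles created. This gives a $(u,v;j-q)$-routing in $D'$ of length at most $c(R)+\sum_{i\le q}\ell^+_i$. By (9), lemma 3 and (10),
$$p(u,v;[j])+\sum_{i\le q}\ell^+_i=p(u,v;I)\le c(R)+\sum_{i\le q}\ell^+_i .$$

*Case (b).* Extend $q$ paths that end at $v$ by $e^-_1,\dots,e^-_q$, and remove cycles. This gives a $(u,v;j+q)$-routing in $D'$. In the same way,
$$p(u,v;[j])+\sum_{i\le q}\ell^-_i=p(u,v;I)\le c(R)+\sum_{i\le q}\ell^-_i .$$

Cancelling the common sum proves the lemma in either case. □

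### 3.5 Proof of step 3

*Proof of lemma 5.* The sets $\hat T_i$ are pairwise disjoint. By lemma 3, if $T_i$ has a shortcut, then (8) contains a two-arc path with the same ends and the same length. So every node is reachable in $\hat T_i$, and the new distances satisfy
$$\hat p_i(t)\le p_i(t)\qquad(t\ne w). \tag{11}$$
We check exactness on each edge of $H$.

*Case 1: an edge of $H-w$.* Let $R$ be a routing in $D$ for this edge. Suppose that exactly $q$ of its paths contain a segment $u\to w\to v$. These segments use $q$ distinct arcs from $u$ to $w$ and $q$ distinct arcs from $w$ to $v$. Their total length is thus at least $\sum_{i\le q}\ell^+_i$. Replace them by $e^+_1,\dots,e^+_q$, and treat the segments $v\to w\to u$ likewise.

We obtain a routing in $D'$ with the same end nodes and no greater length. Exactness in $D'$ and (11) give the required set $I$.

*Case 2: the edge $uw$.* Let $R$ be a $(u,w;j)$-routing in $D$. Since paths are simple and $w\ne r$, each path of $R$ is of exactly one of four types:

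1. it ends with an arc $u\to w$;
2. it ends at $u$ and avoids $w$;
3. it ends with an arc $v\to w$;
4. it ends with two arcs $v\to w\to u$.

Let $n_1,\dots,n_4$ be the numbers of paths of these types, so that $j=n_2+n_4$. Removing the arcs incident with $w$ leaves a $(u,v;n_1+n_2)$-routing in $D-w$. The removed arcs are all distinct, so lemma 4 yields
$$c(R)\ \ge\ p(u,v;[n_1+n_2])+\sum_{i\le n_1}c^{uw}_i+\sum_{i\le n_3+n_4}c^{vw}_i+\sum_{i\le n_4}c^{wu}_i. \tag{12}$$

Cut $[k]$ into consecutive intervals $I_1,I_2,I_3,I_4$ of sizes $n_1,n_2,n_3,n_4$. From (8) and (11),
$$\begin{aligned}
\hat p_i(w)&\le p_i(u)+c^{uw}_i &&(i\in I_1),\\
\hat p_i(u)&\le p_i(u) &&(i\in I_2),\\
\hat p_i(w)&\le p_i(v)+c^{vw}_{k+1-i} &&(i\in I_3),\\
\hat p_i(u)&\le p_i(v)+c^{vw}_{k+1-i}+c^{wu}_{k+1-i} &&(i\in I_4).
\end{aligned}$$
The left-hand sides add up to $\hat p(u,w;I_2\cup I_4)$. The right-hand sides add up to the right-hand side of (12). Since $|I_2\cup I_4|=j$, the packing is exact on $uw$.

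*Case 3: the edge $vw$.* Exchange $u$ with $v$, and replace each member's number $i$ by $k+1-i$. This preserves both the rule (8) and the statement of lemma 4. The argument of case 2 therefore applies. □

### 3.6 Proof of the main theorems

*Proof of lemma 2.* We use induction on the number of nodes. If the only nodes are $r$ and $s$, let $T_i$ consist of the $i$-th shortest arc from $r$ to $s$. An $(s,r;j)$-routing uses $j$ distinct arcs from $r$ to $s$, so $I=[j]$ shows exactness.

With three or more nodes, $D'$ has an exact packing by induction. Lemmas 3 and 5 then give one for $D$. □

*Proof of theorem 3.* We may assume $|V|\ge2$. Extend the underlying simple graph to a 2-tree $H$ on $V$. On each edge of $H$, add $k$ artificial arcs in each direction, of length $c(A)+1$. The resulting graph is full on $H$. By lemma 2 it has an exact packing, whose members we may take to be arborescences.

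Let $t\in S$, and let $R$ be a shortest family of $k$ arc-disjoint $r$–$t$ paths in the original graph. For any neighbour $t'$ of $t$ in $H$, this family is a $(t,t';k)$-routing. Hence
$$\sum_{i=1}^kp_i(t)\le c(R)\le c(A).$$
So none of the $k$ arborescence paths to $t$ uses an artificial arc. These paths are arc-disjoint, and therefore their total length equals $c(R)$. Finally, restrict each arborescence to the union of its paths to $S$. □

*Proof of theorem 1.* Fix $c,f\ge0$. We must show that $W_G\le Z_G$. After eliminating $x$, the value $Z_G$ is the minimum of
$$fy+\sum_{m\in M}d^m\,cz^m$$
subject to $y\ge0$ and $z^m\in Q^m(y)$ for all $m$. These constraints define a non-empty pointed rational polyhedron. The minimum is thus attained at a rational point $(y,z)$. Choose a positive integer $k$ such that $ky$ and $kz$ are integral.

Replace each arc $a$ by $ky_a$ parallel copies of length $c_a$. This creates no $K_4$ minor. The integral flow $kz^m$ decomposes into $k$ paths and some cycles. Since $kz^m\le ky$, the new graph contains $k$ arc-disjoint $r$–$s^m$ paths of total length at most $k\,cz^m$.

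Apply theorem 3 to the new graph. Each of the $k$ arborescences contains every destination, and so defines a solution of $G$. Arc $a$ occurs in at most $ky_a$ of these solutions. The $k$ paths used by commodity $m$ have total length at most $k\,cz^m$. Adding the costs of the $k$ solutions gives
$$kW_G\le k\,fy+\sum_{m\in M}d^m\,k\,cz^m=kZ_G.\qquad\square$$

*Proof of theorem 2.* We embed the familiar odd-cycle example from facility location. As $H$ is connected, the branch sets of a $K_4$ minor can be enlarged to a partition $B_0,B_1,B_2,B_3$ of its nodes into connected, pairwise adjacent sets. Let $r\in B_0$, and read the indices $1,2,3$ cyclically.

For $i=1,2,3$, orient one edge from $B_0$ to $B_i$. Call it $a_i$, and give it fixed charge $2$ and variable cost $0$. Orient one edge from $B_i$ to $B_{i+1}$. Call it $b_i$, and give it fixed charge $0$ and variable cost $1$. Commodity $i$ has volume one, and its destination $s^i$ is the tail of $b_i$.

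Orient a spanning tree of $B_0$ away from $r$, and a spanning tree of each other $B_i$ towards $s^i$. Both costs are zero on these trees. Orient all remaining edges arbitrarily, with fixed charge $5$ and variable cost $0$.

In the relaxation, put $y=1/2$ on the arcs $a_i$, $y=1$ on the arcs with no fixed charge, and $y=0$ elsewhere. Send half of commodity $i$ through $a_i$, and half through $a_{i-1}$ and $b_{i-1}$. This shows that $Z_G\le3+3/2$.

A solution that uses an arc of fixed charge $5$ costs at least $5$. Any other solution uses one, two or three of the arcs $a_i$. It then costs at least $2+3$, $4+1$ or $6$, respectively. Hence $W_G\ge5>Z_G$. □

## 4 Conclusions

For a connected graph $H$ and a root $r$, the multicommodity formulation is tight on all instances with underlying graph $H$ if and only if $H$ has no $K_4$ minor. In that case, constraints (5) and (6) and non-negativity describe $P^I$. This settles both the tightness problem and the description problem left open in [Sch94a].

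Theorem 2 concerns underlying graphs, and particular orientations of a graph with a $K_4$ minor may still give a tight formulation. We have not characterized those orientations, nor determined which inequalities (6) define facets.
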